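\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{\bf Two-Sided Snapshot Bounds for Consensus on Open Multi-Agent Systems with Persistent Links Over Arbitrary Graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear consensus in an open system where agents draw their links from a graphon on arrival, and each link lasts until one of its endpoints leaves. Latent variables and initial values are independent, and the schedule of events does not depend on the links or the values. We bound the disagreement from both sides through one static quantity, $S(n)=\E[1/(1+\gamma\lambda)]$, where $\gamma$ is the turnover time and $\lambda$ is a random nontrivial Laplacian eigenvalue of a sample with $n$ vertices. First, for replacements and values of variance $\sigma^2$, the time-averaged disagreement of the worst schedule is at least $\sigma^2S(n)/4$, and its mean over the sizes $N\le n<2N$ is at most $8\sigma^2S(N)$. Then we consider arrivals and departures with between $n_m$ and $n_M$ agents. Our main result is that, if very short intervals and very short stays are not too frequent, the time-averaged disagreement lies between $c\sigma^2S(2n_M)$ and $C\sigma^2S(n_m)$ for $n_m$ above a fixed threshold. The constants depend only on that frequency condition and on $n_M/n_m$. They are therefore uniform over all turnover times and all graphons, including sparse and disconnected ones. Finally, we show that the larger sample in the lower bound is necessary, characterize when the disagreement vanishes, and compute its order for geometric networks of at least logarithmic degree.
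\end{abstract}

\section{Introduction}

In an open multi-agent system, the same arrivals and departures that perturb the states also reshape the network. A basic question is how far such a system stays from consensus, and which property of the network decides it. Exact answers are known for all-to-all interactions \cite{hendrickx2017,monnoyer}. For other topologies, the usual guarantees are upper bounds based on the algebraic connectivity \cite{franceschelli}.

Vizuete and Hendrickx \cite{source} proposed to generate the topologies from a graphon. They bounded the disagreement in terms of the second Laplacian eigenvalue, assuming that the whole graph is sampled again at every event. They asked for extensions to dependent topologies, stochastic latent variables, random event times and more general graphons. Dependence matters most when the graphs are sparse and the interactions are fast. A poorly connected group then remains poorly connected until the population changes, and we will see that resampling can underestimate the disagreement by a factor of order $n$. In this regime the graphs are typically disconnected, so the second eigenvalue carries no information.

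In this work, the links persist and the latent variables are random. Let $\lambda_1\le\dots\le\lambda_n$ be the Laplacian eigenvalues of one sample with $n$ vertices, which we call a \emph{snapshot}, and set
\begin{equation}\label{eq:S}
S(n):=\frac1{n-1}\,\E\sum_{k=2}^n\frac1{1+\gamma\lambda_k}.
\end{equation}
Suppose, for instance, that $n\ge16$ agents are replaced at total rate $n/\gamma$, at regular or Poisson times, either uniformly at random or oldest first. Our main result, Theorem~\ref{thm:main}, then gives
\begin{equation}\label{eq:headline}
c\,\sigma^2S(2n)\ \le\ \text{time-averaged expected disagreement}\ \le\ C\,\sigma^2S(n),
\end{equation}
with absolute constants $c,C>0$, for every graphon and every $\gamma>0$. The graphon may depend on $n$, so \eqref{eq:headline} covers dense graphs, geometric graphs and graphs of bounded mean degree, on either side of the percolation threshold. Thus, up to constant factors, all the rewiring caused by turnover is worth at most a doubling of the size of a static sample. The theorem also covers populations of varying size. Its lower bound holds with $(1+\varepsilon)n$ in place of $2n$ at the cost of a factor $\varepsilon$, and this cost is optimal.

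The role of the whole spectrum is familiar for noisy consensus on fixed graphs \cite{bamieh,jadbabaie} and under independent activations \cite{vizuete2020}. Spectra and resistances of dense graphon samples are studied in \cite{vizuete2021}. For persistent random links, Becchetti et al.\ \cite{becchetti} analyze flooding under turnover. Hermon and Sousi \cite{hermon} compare the random walk on dynamical percolation with the walk on the full underlying graph, with factors that depend on the density and the refresh rate. We know of no published two-sided estimate of the disagreement that is uniform in both the graphon and the turnover rate.

The proofs combine exchangeability of the agents with three known ideas. The first is electrical monotonicity \cite{lyons}. The second is the use of singular values for time-inhomogeneous chains \cite{saloff}. The third is a comparison with a graph that contains all the links of a time window. This is a form of sprinkling \cite{grimmett}, and a related comparison bounds the entropy of diffusions on temporal networks in \cite{koovely}.

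\section{Problem formulation}

\subsection{Model and descriptor}

Agents are labeled by positive integers. A \emph{schedule} consists of a finite initial set of agents and an ordered sequence of \emph{events}, with finitely many in any bounded time interval. Each event is the arrival of a new agent or the permanent departure of a present one. Several events may share the same time. In particular, a \emph{replacement} is an arrival followed at once by the departure of another agent.

We denote by $\cN(t)$ the set of agents present after all the events up to time $t$, and by $n(t)$ its size. We assume that the size stays in $[n_m,n_M]$, also between simultaneous events, with $n_m\ge2$, and we put $\kappa:=n_M/n_m$. A system of $n$ agents under replacements has $n_m=n$ and $n_M=n+1$.

The links are given by a symmetric array $a_{ij}\in\{0,1\}$, defined for all pairs of labels and constant in time. Between events,
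\begin{equation}\label{eq:consensus}
\dot x(t)=-L(t)x(t),
\end{equation}
where $L(t)$ is the Laplacian of the graph induced on $\cN(t)$. Each agent $i$, including the initial ones, starts from a value $\xi_i$. These values are independent, have mean zero and variance $\sigma^2$, and are independent of the links and the schedule.

Vectors and matrices are extended by zero to absent agents. For a finite set $B$, let $\Pi_B$ be the orthogonal projection onto the zero-sum vectors supported on $B$. It has rank $|B|-1$, and $\Pi_B\Pi_{B'}=\Pi_B$ when $B\subseteq B'$. With $\bar x$ the average of the present agents, the disagreement is
\[
V(t):=\frac1{n(t)}\sum_{i\in\cN(t)}(x_i(t)-\bar x(t))^2=\frac{\norm{\Pi_{\cN(t)}x(t)}^2}{n(t)}.
\]
We denote by $\underline V$ and $\overline V$ the lower and upper limits of $\frac1T\int_0^T\E V(t)\,dt$ as $T\to\infty$.

\begin{proposition}\label{prop:cov}
Given the links and the schedule, the covariance of $x$ is $\sigma^2\Gamma$, where $\Gamma$ has nonnegative entries and row sums at most $1$. In particular, $\Gamma\preceq I$, $\E V\le\sigma^2$ and $\E\bar x^2\le\sigma^2/n_m$.
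\end{proposition}

\begin{proof}
Initially $\Gamma=I$. Between events, $\Gamma$ is multiplied on both sides by the doubly stochastic matrix $e^{-\tau L}$. A departure deletes a row and a column, and an arrival adds a diagonal entry $1$. Each operation preserves the two properties.
\end{proof}

The bound on $\E\bar x^2$ appears for gossip in \cite{monnoyer}.

\subsection{Sampling from graphons}

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$ \cite{lovasz}. Its degree function is $d(u):=\int_0^1W(u,v)\,dv$.

\begin{definition}[Persistent sampling]\label{def:sampling}
The agents receive independent uniform latent variables $u_i\in[0,1]$. Given these variables, the links $a_{ij}$, $i<j$, are independent and equal to $1$ with probability $W(u_i,u_j)$. The schedule is independent of the latent variables and the links.
\end{definition}

We use Definition~\ref{def:sampling} throughout. Any fixed set of $n$ agents then induces a snapshot with $n$ vertices. Let $\lambda^{(n)}$ be an eigenvalue chosen uniformly among $\lambda_2,\dots,\lambda_n$ in such a snapshot, so that $S(n)=\E[1/(1+\gamma\lambda^{(n)})]$.

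\begin{lemma}\label{lem:convex}
If $f$ is convex, then $\E f(\lambda^{(n)}/n)$ is nonincreasing in $n\ge2$. Consequently, if $f$ is convex and nonincreasing, then $\E f(\lambda^{(n)})$ is nonincreasing in $n$. In particular, so is $S(n)$.
\end{lemma}

\begin{proof}
Take a graph on a set $B$ of $n+1$ vertices, with Laplacian $L$. Let $L_i$ and $\Pi_i$ be the Laplacian and the projection after deleting vertex $i$. Each pair of vertices survives $n-1$ deletions, and $|B|\Pi_B$ is the Laplacian of the complete graph. Hence
\begin{equation}\label{eq:delete}
\sum_iL_i=(n-1)L,\qquad \sum_in\Pi_i=(n^2-1)\Pi_B.
\end{equation}
Let $(v_k)$ and $(w_{i\ell})_\ell$ be orthonormal eigenbases of $L$ and $L_i$ in the respective zero-sum spaces, with eigenvalues $(n+1)\mu_k$ and $n\mu_{i\ell}$. Define $p_{ki\ell}:=\frac n{n^2-1}(v_k^Tw_{i\ell})^2$. By \eqref{eq:delete}, $\sum_{i,\ell}p_{ki\ell}=1$ and $\sum_{i,\ell}p_{ki\ell}\mu_{i\ell}=\mu_k$. Moreover, $\sum_kp_{ki\ell}=n/(n^2-1)$. Jensen's inequality gives
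\[
\frac1n\sum_kf(\mu_k)\le\frac1{n^2-1}\sum_{i,\ell}f(\mu_{i\ell}),
\]
and the first claim follows by taking expectations. If $f$ is also nonincreasing, then $\E f(\lambda^{(n+1)})\le\E f(\frac n{n+1}\lambda^{(n+1)})\le\E f(\lambda^{(n)})$.
\end{proof}

\section{Replacements}

We start with the worst case over all schedules that have a given rate. Fix $W$ and $\gamma>0$. Consider the deterministic schedules of replacements among $n$ agents that have at most $nT/\gamma+o(T)$ replacements in $[0,T]$. The times and the departing agents are otherwise arbitrary. Let $V^*(n)$ be the supremum of $\overline V$ over these schedules.

\begin{theorem}\label{thm:worst}
For every graphon, every $\gamma>0$ and every $n\ge2$,
\begin{equation}\label{eq:worst}
\frac14S(n)\le\frac{V^*(n)}{\sigma^2}\le7S(n)+\frac n2\big(S(n)-S(n+1)\big).
\end{equation}
In particular, for every $N\ge2$,
\begin{equation}\label{eq:worst_avg}
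\frac{\sigma^2}4S(2N)\le\frac1N\sum_{n=N}^{2N-1}V^*(n)\le8\sigma^2S(N).
\end{equation}
\end{theorem}

The proof uses a second descriptor. For $\omega>0$ and a graph on a set $B$ of $n$ agents, let
\[
R:=(L+\omega n\Pi_B)^+,\qquad \rho:=\tr R=\sum_{k=2}^n\frac1{\lambda_k+\omega n},
\]
where $^+$ denotes the pseudoinverse. The matrix $L+\omega n\Pi_B$ is the Laplacian of the connected network with conductances $a_{ij}+\omega$. We need two standard facts about such networks \cite[Ch.~2]{lyons}. First, for a zero-sum $z$, the number $z^TRz$ is the least energy of a flow with divergence $z$, so it cannot increase when a vertex is added. Second, the potential $R(e_i-e_k)$ is minimal at $k$. This reads $R_{ji}-R_{jk}\ge R_{ki}-R_{kk}$, and averaging over $k$ yields
\begin{equation}\label{eq:entry}
R_{ji}\ge-\rho/n.
\end{equation}
The next estimate holds for any links, whether or not they come from a graphon.

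\begin{proposition}\label{prop:descriptor}
Fix the links and the schedule. At each event, let $i$ be the agent concerned, let $R',\rho',n'$ refer to the graph with $i$, and let $R,\rho$ refer to the graph without $i$. Then
\[
\frac1{\sigma^2}\int_0^Tn(t)\E V(t)\,dt\le\frac{\rho_0}2+\omega\int_0^Tn(t)\rho(t)\,dt
+\sum_{\rm events}\Big(R'_{ii}+\frac{2\rho'}{n'}\Big)+\frac12\sum_{\rm departures}(\rho-\rho'),
\]
where $\rho_0$ refers to the initial graph and the sums run over $[0,T]$.
\end{proposition}

\begin{proof}
Let $Y:=\E[x^TRx]/\sigma^2$, computed on the current graph. By Proposition~\ref{prop:cov}, $0\le Y\le\rho$. Since $RL=\Pi_{\cN(t)}-\omega nR$, between events we have
\begin{equation}\label{eq:drift}
n\E V/\sigma^2=-\dot Y/2+\omega nY\le-\dot Y/2+\omega n\rho.
\end{equation}

Consider an event. Let $B$ be the smaller set of agents, $\bar y$ the average of $x$ on $B$, and $\delta:=x_i-\bar y$. On the larger set we have $x=\Pi_Bx+\bar y\ones+\delta e_i$, so
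\begin{equation}\label{eq:jump}
x^TR'x-x^TRx=-x^TMx+2\delta\,p^Tx+\delta^2R'_{ii},
\end{equation}
where $M:=R-\Pi_BR'\Pi_B\succeq0$ and $p:=\Pi_BR'e_i$. From $R'\ones=0$ we obtain
\[
\tr M=\rho-\rho'+\frac{n'}{|B|}R'_{ii}\le\rho-\rho'+2R'_{ii},\qquad
p_j=R'_{ji}+\frac{R'_{ii}}{|B|}\ge-\frac{\rho'}{n'}\quad(j\in B),
\]
where the last step is \eqref{eq:entry}. The entries of $p$ sum to zero, so its positive part and its negative part each have total mass at most $|B|\rho'/n'$. Proposition~\ref{prop:cov} gives $\E[\bar yx_j]\in[0,\sigma^2/|B|]$, and it shows that the numbers $\E[x_ix_j]$ are nonnegative with sum at most $\sigma^2$. Therefore
\[
\big|\E[\bar y\,p^Tx]\big|\le\sigma^2\rho'/n',\qquad \E[x_i\,p^Tx]\ge-\sigma^2\rho'/n'.
\]

At an arrival, $x_i$ is independent of the other values and $\E\delta^2\le2\sigma^2$. By \eqref{eq:jump}, the jump of $Y$ is at most $2R'_{ii}+2\rho'/n'$. At a departure, the sign of \eqref{eq:jump} is reversed, and $\Gamma\preceq I$ bounds the jump by $\tr M+4\rho'/n'$. Integrating \eqref{eq:drift} and adding the jumps proves the claim.
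\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Take $\omega=1/(\gamma n)$. The two graphs at each event are snapshots with $n$ and $n+1$ vertices. We have $\E\rho=\gamma(n-1)S(n)$, and $\E R'_{ii}=\E\rho'/(n+1)$ by exchangeability. Since $\lambda+\frac1\gamma\le\lambda+\omega(n+1)\le\frac{n+1}n(\lambda+\frac1\gamma)$, we also have
\[
\gamma(n-1)S(n+1)\le\E\rho'\le\gamma nS(n+1)\le\gamma nS(n).
\]
A replacement therefore contributes at most $6\gamma S(n)+\frac{\gamma n}2(S(n)-S(n+1))$ in expectation to the sums in Proposition~\ref{prop:descriptor}. The integral on the right contributes at most $nTS(n)$. Dividing by $nT$ gives the upper bound in \eqref{eq:worst}.

For the lower bound, replace all $n$ agents at every multiple of $\gamma$. At a time $\tau$ after such a renewal, $\E V=\sigma^2\frac{n-1}n\E e^{-2\tau\lambda^{(n)}}$. Average over $\tau\in[0,\gamma]$ and use $(1-e^{-y})/y\ge1/(1+y)$. Finally, \eqref{eq:worst_avg} follows from Lemma~\ref{lem:convex}, because $n/2\le N$ and the differences telescope.
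\end{proof}

The last term of \eqref{eq:worst} is significant only at sizes where $S$ drops abruptly, as it may near a connectivity threshold. In the next section we remove this term for the usual schedules, and we show that each of them, and not only the worst one, satisfies a lower bound.

\section{Arrivals and departures}

\subsection{Disagreement at a given time}

For $\tau\ge0$, define the nonincreasing functions
\[
h(\tau):=\E\,e^{-2\tau\lambda^{(n_m)}},\qquad g_m(\tau):=\E\big(1-4\tau\lambda^{(m)}\big)_+.
\]

\begin{theorem}\label{thm:time}
Fix any graphon, any deterministic schedule and a time $t$. Consider the last $b$ events up to $t$, where $1\le b\le n_m/8$, and let $\tau_b$ be the time elapsed since the earliest of them. Let $\cA$ be the set of agents that arrive in these events, and let $\ell_a$ be the time that $a\in\cA$ has spent in the system up to $t$. Then, for every integer $m\ge\max\{2,n_M+|\cA|-1\}$,
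\begin{equation}\label{eq:time}
\frac1{15n_M}\sum_{a\in\cA\cap\cN(t)}g_m(\ell_a)\le\frac{\E V(t)}{\sigma^2}\le3\kappa\Big(h(\tau_b)+\frac1{n_m}\sum_{a\in\cA}h(\ell_a)\Big).
\end{equation}
\end{theorem}

The proof relies on two estimates for the propagation of disagreement. A \emph{window} is a portion of the schedule in which the system passes through sets $B_0,\dots,B_r$, with one event between consecutive sets, and spends times $\theta_0,\dots,\theta_r\ge0$ in them. Its duration is $\tau=\sum_j\theta_j$, and its propagator is
\[
\Psi:=F_r\cdots F_0,\qquad F_j:=e^{-\theta_jL_j}\Pi_{B_j},
\]
where $L_j$ is the Laplacian on $B_j$. Each $F_j$ is a contraction. Let $\cS:=\bigcap_jB_j$ and $U:=\bigcup_jB_j$. Swapping two agents of $\cS$ changes neither the window nor the law of the links. Hence
\begin{equation}\label{eq:exchange}
\E\norm{\Psi e_a}^2=\frac1{|\cS|}\sum_{i\in\cS}\E\norm{\Psi e_i}^2\qquad(a\in\cS).
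\end{equation}

\begin{lemma}\label{lem:upper}
Every window satisfies $\E\norm{\Psi}_F^2\le n_Mh(\tau)$, where $\norm{\cdot}_F$ is the Frobenius norm.
\end{lemma}

\begin{proof}
If $\tau=0$, the claim holds because $\Psi$ is a contraction of rank less than $n_M$. Let $\tau>0$, and let $\norm{X}_{(p)}$ be the $\ell^p$ norm of the singular values of $X$. H\"older's inequality for these norms \cite[Ch.~2]{simon} states that $\norm{F_r\cdots F_0}_F\le\prod_j\norm{F_j}_{(p_j)}$ whenever $\sum_j1/p_j=1/2$. We take $p_j=2\tau/\theta_j\in[2,\infty]$ and put $H_j:=\sum_{k\ge2}e^{-2\tau\lambda_k(L_j)}$. With the inequality of arithmetic and geometric means, we get
\[
\norm{\Psi}_F^2\le\prod_jH_j^{\theta_j/\tau}\le\sum_j\frac{\theta_j}\tau H_j.
\]
Each term on the right involves one snapshot only, and $\E H_j\le n_Mh(\tau)$ by Lemma~\ref{lem:convex}.
\end{proof}

\begin{lemma}\label{lem:lower}
Suppose that a window satisfies $8\le|U|\le m$ and $|U|-|\cS|\le(|U|-1)/8$. Then $\E\norm{\Psi e_a}^2\ge0.165\,g_m(\tau)$ for every $a\in\cS$.
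\end{lemma}

\begin{proof}
Let $L_U$ be the Laplacian of the snapshot on $U$, including the links between agents that are never present together. Then $L_j\preceq L_U$ for all $j$. Let $Q$ be the orthogonal projection onto the span of the zero-sum eigenvectors of $L_U$ whose eigenvalue $\lambda$ satisfies $4\tau\lambda\le1$, and let $\nu:=\E\tr Q$. The matrix $\E Q$ is invariant under permutations of $U$ and annihilates $\ones$. It therefore equals $\nu\Pi_U/(|U|-1)$, and
\begin{equation}\label{eq:mass}
\E\norm{\Pi_BQ}_F^2=\nu\,\frac{|B|-1}{|U|-1}\qquad(\emptyset\ne B\subseteq U).
\end{equation}

We show that these slow modes survive the window. At any point of the window, let $B$ be the current set, $L$ its Laplacian and $\Psi'$ the propagator up to that point. Define the error
\[
X:=\Psi'\Pi_{\cS}Q-\Pi_BQ.
\]
Its columns lie in the range of $\Pi_B$, and it evolves as follows.
\begin{itemize}
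\item Initially, $X=-(\Pi_{B_0}-\Pi_{\cS})Q$. By \eqref{eq:mass}, $\E\norm{X}_F^2=\nu(|B_0|-|\cS|)/(|U|-1)$.
\item At a departure, $X$ is multiplied by a projection, so its norm does not increase.
\item At an arrival from $B$ to $B'$, we subtract $(\Pi_{B'}-\Pi_B)Q$, which is orthogonal to $X$. By \eqref{eq:mass}, $\E\norm{X}_F^2$ increases by $\nu/(|U|-1)$. There are $|U|-|B_0|$ arrivals.
\item Between events, $\dot X=-L(X+Q)$, so
\[
\tfrac{d}{dt}\norm{X}_F^2=-2\tr(X^TLX)-2\tr(X^TLQ)\le\tfrac12\tr(QLQ)\le\tfrac12\tr(QL_UQ).
\]
Over the whole duration $\tau$, this adds at most $\tr Q/8$.
\end{itemize}
At the end of the window we thus have
\[
\E\norm{X}_F^2\le\nu\,\frac{|U|-|\cS|}{|U|-1}+\frac\nu8\le\frac\nu4,
\]
whereas $\E\norm{\Pi_{B_r}Q}_F^2\ge7\nu/8$ by \eqref{eq:mass}. The triangle inequality in $L^2$ gives
\[
\sum_{i\in\cS}\E\norm{\Psi e_i}^2\ge\E\norm{\Psi\Pi_{\cS}Q}_F^2\ge\Big(\sqrt{7/8}-\tfrac12\Big)^2\nu.
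\]
Finally, Lemma~\ref{lem:convex} gives $\nu=(|U|-1)\Pr[4\tau\lambda^{(|U|)}\le1]\ge\frac78|\cS|\,g_m(\tau)$. We conclude by \eqref{eq:exchange}, since $\frac78(\sqrt{7/8}-\frac12)^2>0.165$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $z:=\Pi_Bx$, where $B$ is the current set. Between events, $\dot z=-Lz$. A departure projects $z$ onto the new zero-sum space. The arrival of $a$ adds $(\xi_a-\bar x_a)\Pi_{B'}e_a$ to $z$, where $B'$ is the new set and $\bar x_a$ is the average just before the arrival.

Let $\Psi_0$ be the propagator from just before the $b$ events to time $t$, and let $x^0$ be the state at the start of that window. Let $\Psi_a$ be the propagator from just after the arrival of $a$ to time $t$, and put $\psi_a:=\Psi_ae_a$. Then
\begin{equation}\label{eq:superposition}
z(t)=\Big(\Psi_0x^0+\sum_{a\in\cA}\xi_a\psi_a\Big)-\sum_{a\in\cA}\bar x_a\psi_a.
\end{equation}
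Condition on the links and write $\Sigma:=\sum_{a\in\cA}\norm{\psi_a}^2$. The terms inside the parentheses are uncorrelated. By Proposition~\ref{prop:cov}, the mean square of their sum lies between $\sigma^2\Sigma$ and $\sigma^2(\Sigma+\norm{\Psi_0}_F^2)$. By Cauchy--Schwarz, the last sum has mean square at most $\Sigma\sum_a\E\bar x_a^2\le\sigma^2\Sigma/8$. Applying the triangle inequality and then averaging over the links, we obtain
\begin{equation}\label{eq:sandwich}
(1-8^{-1/2})^2\,\E\Sigma\le\frac{n(t)\E V(t)}{\sigma^2}\le(1+8^{-1/2})^2\big(\E\Sigma+\E\norm{\Psi_0}_F^2\big).
\end{equation}

For the upper bound, stop the window of $a$ just before its departure if it has left by time $t$. This can only increase $\norm{\psi_a}$. The resulting window has duration $\ell_a$, and its set $\cS$ contains $a$ and has at least $n_m-b\ge7n_m/8$ elements. By \eqref{eq:exchange} and Lemma~\ref{lem:upper}, $\E\norm{\psi_a}^2\le\frac87\kappa h(\ell_a)$. The same lemma gives $\E\norm{\Psi_0}_F^2\le n_Mh(\tau_b)$. It remains to note that $\frac87(1+8^{-1/2})^2<3$.

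For the lower bound, let $a\in\cA\cap\cN(t)$. Its window contains at most $b-1$ events, and every agent of $U\setminus\cS$ is involved in one of them. Hence $|U|-|\cS|\le b-1\le(|U|-1)/8$. Also, $8\le n_m\le|U|\le n_M+|\cA|-1\le m$. Lemma~\ref{lem:lower} applies, and $0.165(1-8^{-1/2})^2>1/15$.
\end{proof}

\subsection{Process for arrivals and departures}

We now let the schedule proceed in \emph{steps} at times $t^1\le t^2\le\cdots$, with $t^0=0$. Each step is an arrival, a departure or a replacement. The sequence of steps, including the choice of the departing agents, may be deterministic or random, provided that the size stays in $[n_m,n_M]$.

\begin{definition}[$K$-regular process]\label{def:regular}
Let $K\ge1$. The process is \emph{$K$-regular with turnover time $\gamma$} if the following conditions hold.
\begin{enumerate}
\item[(a)] We have $t^{k+1}-t^k=\gamma Z_k/n(t^k)$, where the $Z_k\ge0$ are i.i.d.\ and independent of the sequence of steps, with $\E Z_k=1$ and $\Pr[Z_k\le y]\le Ky$ for all $y\ge0$.
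\item[(b)] For all $k,j\ge1$, given that an agent arrives at step $k$, it leaves at one of the steps $k+1,\dots,k+j$ with probability at most $Kj/n_m$.
\end{enumerate}
\end{definition}

Condition (a) holds with $K=1$ for deterministic and for exponential $Z_k$, and with some $K$ for any law of mean one with a bounded density. Condition (b) holds with $K=1$ for uniform departures and for oldest-first departures. It places no restriction on long stays. In particular, both processes of \cite{source} are $1$-regular.

\subsection{Disagreement in the long run}

\begin{theorem}\label{thm:main}
Consider a $K$-regular process with $n_m\ge16K$. There are constants $c,C>0$, depending only on $K$ and on an upper bound for $\kappa$, such that for every graphon, every $\gamma>0$ and every $\varepsilon\in(0,1]$,
\begin{equation}\label{eq:main}
c\,\varepsilon\,S(m)\le c\,\E\Big[\frac1{\varepsilon^{-1}+\gamma\lambda^{(m)}}\Big]\le\frac{\underline V}{\sigma^2}\le\frac{\overline V}{\sigma^2}\le C\,S(n_m),
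\end{equation}
where $m=n_M+\lceil\varepsilon n_m\rceil-1$.
\end{theorem}

\begin{proof}
The first inequality holds because $\varepsilon\le1$. For the others, we apply Theorem~\ref{thm:time} conditionally on the schedule and compute the contribution of each step to the time integral.

\emph{Upper bound.} Let $r:=\lfloor n_m/16\rfloor\ge n_m/32$. For $t\ge t^r$, use the events of the last $r$ steps, of which there are at most $n_m/8$. Since $h$ is nonincreasing, $h(\tau_b)$ is at most the average of $h(t-t^k)$ over these steps. The expression in parentheses in \eqref{eq:time} is then at most
\begin{equation}\label{eq:split}
\frac{33}{n_m}\sum_{\text{last $r$ steps}}h(t-t^k)+\frac1{n_m}\sum_{a\in\cA\setminus\cN(t)}h(\ell_a).
\end{equation}
Step $k$ takes part in \eqref{eq:split} only during $[t^k,t^{k+r})$. Given the sequence of steps, this interval has expected length at most $\gamma$. Write $\lambda=\lambda^{(n_m)}$. The expected integral of $h(t-t^k)$ over the interval is at most $\E\min\{\gamma,1/(2\lambda)\}\le2\gamma S(n_m)$.

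For the second sum, condition (a) says that $Z_k$ stochastically dominates a uniform variable on $[0,1/K]$. Therefore
\[
\E e^{-sZ_k}\le\frac{1-e^{-s/K}}{s/K}\le\frac1{1+s/(2K)}\qquad(s>0).
\]
Fix a value $\lambda>0$ and put $q:=(1+\gamma\lambda/(Kn_M))^{-1}$. Suppose that the agent arriving at step $k$ leaves $j_a\ge1$ steps later. Given the sequence of steps, its stay satisfies $\E e^{-2\lambda\ell_a}\le q^{j_a}$, and it is independent of the remaining time until $t^{k+r}$. By condition (b),
\[
\E q^{j_a}=(1-q)\sum_{j\ge1}q^j\Pr[j_a\le j]\le\frac K{n_m}\,\frac q{1-q}=\frac{K^2\kappa}{\gamma\lambda}.
\]
The expected integral of the term $h(\ell_a)$ is thus at most $\gamma\,\E\min\{1,K^2\kappa/(\gamma\lambda)\}\le2K^2\kappa\gamma S(n_m)$. Summing over the steps, and using $\E V\le\sigma^2$ before $t^r$, we get
\begin{equation}\label{eq:steps_upper}
\E\int_0^{t^k}V\,dt\le\sigma^2\gamma+3\kappa(66+2K^2\kappa)\,\sigma^2\,\frac{k\gamma}{n_m}S(n_m).
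\end{equation}
Take $k=\lceil2n_MT/\gamma\rceil$. By the law of large numbers, $\Pr[t^k<T]\to0$. Since the conditional expectation of $V$ given the schedule is at most $\sigma^2$, we have $\E\int_0^TV\,dt\le\E\int_0^{t^k}V\,dt+o(T)$. The upper bound follows from \eqref{eq:steps_upper}.

\emph{Lower bound.} Now use the last $r$ steps with
\[
r:=\min\{\lceil\varepsilon n_m\rceil,\lfloor n_m/(16K)\rfloor\}\ge\frac{\varepsilon n_m}{32K}.
\]
They contain at most $n_m/8$ events and at most $r$ arrivals, so Theorem~\ref{thm:time} applies with the stated $m$. By (b), an agent arriving at step $k\ge r$ stays through the next $r$ steps with probability at least $1/2$. By (a), each $Z_i$ is at most $1/(4K)$ with probability at most $1/4$. Markov's inequality then shows that $Z_k+\dots+Z_{k+r-1}\ge r/(8K)$ with probability at least $1/2$.

These two events are independent. So, with probability at least $1/4$, the agent appears on the left of \eqref{eq:time} at all ages up to $\tau_0:=\varepsilon\gamma/(256K^2\kappa)$. For every $\lambda\ge0$,
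\[
\int_0^{\tau_0}(1-4\tau\lambda)_+\,d\tau\ge\frac12\min\Big\{\tau_0,\frac1{4\lambda}\Big\}\ge\frac{\tau_0}{2(1+\varepsilon\gamma\lambda)}.
\]
At least $(k-n_M)/2$ of the first $k$ steps contain an arrival, because the size cannot fall by more than $n_M$. Discarding the first $r$ and the last $r$ steps, we obtain
\begin{equation}\label{eq:steps_lower}
\E\int_0^{t^k}V\,dt\ge\Big(\frac{k-n_M}2-2r\Big)\frac{\sigma^2\tau_0}{120\,n_M}\,\E\Big[\frac1{1+\varepsilon\gamma\lambda^{(m)}}\Big].
\end{equation}
Take $k=\lfloor n_mT/(2\gamma)\rfloor$. The law of large numbers in $L^1$ gives $\E(t^k-T)_+=o(T)$, so $\E\int_0^TV\,dt\ge\E\int_0^{t^k}V\,dt-o(T)$. Dividing \eqref{eq:steps_lower} by $T$ completes the proof.
\end{proof}

For replacements, $m=n+\lceil\varepsilon n\rceil$, and $\varepsilon=1$ gives \eqref{eq:headline}. We have not optimized the constants.

For replacements at regular intervals $\gamma/n$, the quantity $\limsup_t\E V(t)$ studied in \cite{source} lies between constant multiples of $\sigma^2(S(2n)+1/n)$ and $\sigma^2(S(n)+1/n)$. For the upper bound, use \eqref{eq:split}, the estimate of $\E q^{j_a}$, and $\sum_{i<r}h(i\gamma/n)\le1+2nS(n)$. For the additional term in the lower bound, apply \eqref{eq:time} just after a replacement, where $g_m(0)=1$.

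When $\gamma\to\infty$, $S(n)$ decreases to $(\E N_c-1)/(n-1)$, where $N_c$ is the number of connected components of the snapshot. The components of the larger snapshot therefore impose a floor on the disagreement that no speed of interaction can remove.

\section{Impact of the graphon structure}

In this section the system has $n$ agents and undergoes $K$-regular replacements, with $K$ fixed and $n\ge16K$.

\subsection{Necessity of the larger sample}

The factor $\varepsilon$ in \eqref{eq:main} cannot be improved, and no bound of the form $\underline V\ge c\sigma^2S(n)$ holds for all graphons.

\begin{proposition}\label{prop:hubs}
Let $\varepsilon=J/n$ with $J\in\{1,\dots,n\}$. There is a graphon for which replacements at regular intervals satisfy $\overline V\le9\varepsilon\sigma^2S(n+J)$ for all large enough $\gamma$.
\end{proposition}

\begin{proof}
Let $p=1/(2J)$, and let $W(u,v)$ be $1$ if $\min\{u,v\}\le p$ and $0$ otherwise. Call an agent with $u_i\le p$ a hub. A graph with a hub contains a spanning star, so $\lambda_2\ge1$. A graph without hubs has no links, so $S(n+J)\ge(1-p)^{n+J}\ge\frac12(1-p)^n$.

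Consider the interval that follows step $k$, and let $j$ be the number of consecutive intervals without hubs that end with this one. Condition on the latent variables and the schedule. If $j=0$, the average of $\E V$ over the interval is at most $\sigma^2n/(2\gamma)$. If $1\le j\le k$, then $\E V\le\sigma^2e^{-2\gamma/n}$ held at the end of the last interval with a hub. Since then, the only changes have been $j$ replacements. Measuring deviations from the average at that moment gives $\E V\le\sigma^2e^{-2\gamma/n}+2\sigma^2j/n$.

Any $i$ consecutive intervals involve $n+i-1$ agents, so $\Pr[j\ge i]\le(1-p)^{n+i-1}$. Hence $\E j\le(1-p)^n/p$, and the case $j=k+1$ has vanishing probability. We conclude that
\[
\limsup_{\gamma\to\infty}\overline V\le\frac{2\sigma^2(1-p)^n}{np}=4\varepsilon\sigma^2(1-p)^n.\qedhere
\]
\end{proof}

\subsection{Vanishing disagreement}

Whether a large open system approaches consensus depends only on its degrees and its turnover time.

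\begin{proposition}\label{prop:criterion}
Let $\sigma>0$, and consider any sequence of graphons $W_n$, with degree functions $d_n$, and of turnover times $\gamma_n$. Then $\overline V\to0$ if and only if $\min\{1,\gamma_n\}\,n\,d_n\to\infty$ in measure on $[0,1]$.
\end{proposition}

\begin{proof}
For a snapshot with $N\in\{n,2n\}$ vertices, let $X:=(I+\gamma_nL)^{-1}$. Then $S(N)=(N\,\E X_{11}-1)/(N-1)$, and $1/X_{11}$ is the minimum of $\norm{y}^2+\gamma_ny^TLy$ subject to $y_1=1$. Let $\Delta$ be the degree of vertex $1$. Keeping only the links at vertex $1$, or testing $y=e_1$, gives
\[
1+\frac{\gamma_n}{1+\gamma_n}\Delta\le\frac1{X_{11}}\le1+\gamma_n\Delta.
\]
Given $u_1$, the degree $\Delta$ is binomial with parameters $N-1$ and $d_n(u_1)$. If the condition holds, the left side tends to infinity in probability. Then $S(n)\to0$, and $\overline V\to0$ by Theorem~\ref{thm:main}.

Conversely, if $\overline V\to0$, then $S(2n)\to0$, and so $\E[1/(1+\gamma_n\Delta)]\to0$. This expectation is at least $\Pr[\Delta=0]=\int(1-d_n)^{2n-1}$, which forces $nd_n\to\infty$ in measure. By Jensen's inequality it is also at least $\int(1+2\gamma_nnd_n)^{-1}$, which forces $\gamma_nnd_n\to\infty$ in measure.
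\end{proof}

Independent resampling behaves differently. Take $W=1/n$ and $\gamma\ge n$. With persistent links, the isolated vertices give $S(2n)\ge e^{-2}-o(1)$, so the disagreement is of order $\sigma^2$. In the model of \cite{source}, symmetry shows that each interval multiplies $\E V$ by exactly $\E e^{-2\gamma\lambda^{(n)}/n}$. This factor is bounded away from $1$, because $\E\lambda^{(n)}=1$ and $\E(\lambda^{(n)})^2\le3$. Each replacement adds at most $\sigma^2/n$ \cite[Proposition~1]{source}. The resampled system therefore has disagreement $O(\sigma^2/n)$.

\subsection{Geometric graphons}

The order of the disagreement can depend on more than the degrees. Place the agents uniformly on the $D$-dimensional unit torus, and link two agents when their distance in the maximum norm is at most $\delta\le1/4$. This defines a graphon, since the torus is isomorphic to $[0,1]$ as a probability space. Put $\bar d:=n(2\delta)^D$. We write $\asymp$ for equality up to factors that depend only on $D$ and $K$.

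\begin{proposition}\label{prop:geometric}
There is a constant $C_D$ such that, if $\bar d\ge C_D\log n$ and $\gamma\le n^3$, then
\[
\frac{\underline V}{\sigma^2}\asymp\frac{\overline V}{\sigma^2}\asymp
\begin{cases}
\dfrac1{1+\gamma\bar d}+\min\Big\{\dfrac1{\bar d},\ \dfrac1{\sqrt{\gamma\bar d^{\,3}}},\ \dfrac n{\gamma\bar d^{\,3}}\Big\}, & D=1,\\[3mm]
\dfrac1{1+\gamma\bar d}, & D\ge2.
\end{cases}
\]
\end{proposition}

\begin{proof}
Let $N\in\{n,2n\}$, and divide the torus into $q^D$ equal cubes with $q=\lceil2/\delta\rceil$. If $C_D$ is large, Chernoff's bound shows that, with probability at least $1-n^{-5}$, every cube contains between half and twice its mean number $N/q^D\asymp\bar d$ of agents. We work on this event.

The snapshot contains the graph that joins agents in the same cube or in cubes sharing a face. It is contained in the graph that joins agents whose cube indices differ by at most $3$ in every coordinate. In both comparison graphs, the zero-sum vectors supported in one cube provide $N-q^D\ge N/2$ eigenvalues of order $\bar d$. Their orthogonal complement consists of the vectors that are constant on cubes. There, the Rayleigh quotient is of the order of $\bar d$ times that of the nearest-neighbor discrete torus. By the min--max principle, the remaining eigenvalues are of order $\bar d|j|^2/q^2$, where $j$ ranges over $\mathbb Z^D\cap(-q/2,q/2]^D$.

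Eigenvalues are monotone under the addition of links, and $n^{-5}\le1/(1+\gamma\bar d)$. Hence
\[
S(N)\asymp\frac1{1+\gamma\bar d}+\frac1n\sum_{j\ne0}\frac1{1+\gamma\bar d|j|^2/q^2}.
\]
For $D=1$, the sum is of order $\min\{q,\ q/\sqrt{\gamma\bar d},\ q^2/(\gamma\bar d)\}$, and $q\asymp n/\bar d$. For $D\ge2$, it is $O(q^D\min\{1,\log q/(\gamma\bar d)\})$. The first term then dominates, because $q^D/n=O(1/\log n)$. Theorem~\ref{thm:main} concludes the proof.
\end{proof}

In this range, a planar network performs as well, up to constants, as a network whose nontrivial eigenvalues all equal $\bar d$, although its algebraic connectivity is only of order $\bar d\delta^2$. A ring with the same degree follows a slower square-root law for $\bar d\le\gamma\le n^2/\bar d^{\,3}$.

\section{Conclusions and future work}

For regular processes of arrivals and departures, we bounded the disagreement of open consensus with persistent links from above and below by the Laplacian resolvents of two static samples of comparable size. The constants depend on neither the graphon nor the turnover time, and the change of size cannot be avoided.

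One case remains incomplete. For schedules with many very short stays, our long-run upper bound is Theorem~\ref{thm:worst}, whose difference term we control only on average over $n$. We do not know whether $V^*(2n)\le C\sigma^2S(n)$ holds at every size. Departures that depend on the links or on the values are also not covered by our theorems. Finally, the proofs use the symmetry of the interactions, so directed and degree-normalized protocols will need other arguments.

\end{document}
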